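# Equivalence of detrending methods on arbitrary time series: a sharp threshold for the segment length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detrended fluctuation analysis (DFA) cuts the time axis into disjoint segments, whereas detrending moving average (DMA) slides one segment along it. We determine when this difference matters for an arbitrary record of length $N$, with no stochastic model. Squared fluctuation functions are averaged over a band of segment lengths near $S$ of fixed relative width, and are compared up to an explicit term for the ends of the record. For $S=(\ln N)^u$ and $N\to\infty$, the smallest possible ratio of DFA to its sliding version tends to $1-\rho(u)$, where $\rho$ is Dickman's function. Consequently, at odd detrending order, DFA, centered DMA and the cost of fitting one global smooth trend agree up to constant factors on every record if $u>1$. This fails if $u\le1$. The proofs rest on estimates for the sums $\sum_s e^{2\pi it/s}$ far beyond the range of Vinogradov's method. As a by-product, the error terms in the summatory functions of Euler's totient and of the sum of divisors are $O(X(\ln\ln X)^{10})$, where Walfisz's bounds contain the factor $(\ln X)^{2/3}$.

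## I. Introduction

Long-range correlations are usually sought in records whose stationarity is in doubt. Two standard tools for this task are DFA [1] and DMA [2]. Höll, Kiyono and Kantz [3] placed both in one framework, in which a method consists of a quadratic form on a segment and a rule for shifting the segment. They formulated two principles, correct scaling and unbiasedness, and examined them for stationary processes, fractional Brownian motion and polynomial trends. Their motivating question was why these differently built methods work on nonstationary data. They also pointed out that the local fits of DFA do not join into a global trend.

Earlier work on this question falls into three groups: 1) scaling laws and statistical properties for processes that are stationary or have stationary increments [4–6]; 2) responses of DFA and DMA to single frequencies [7]; 3) numerical comparisons on selected nonstationary signals [8]. When the residuals have the same distribution in every segment, the placement of the segments does not affect the mean of the estimator. For a general record it can matter a great deal.

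Here we compare the methods on every record. For sliding segments this is a matter of Fourier analysis, close to the classical equivalence of moduli of smoothness and $K$-functionals [9]. The difficulty lies in the disjoint segments of DFA. An event at time $t$ sits at the relative position $\{t/s\}$, the fractional part of $t/s$, in its segment of length $s$. We therefore need the distribution of $\{t/s\}$ for $s$ near $S$, for every $t\le N$. The best method known to us, Vinogradov's, needs $\ln S$ to be larger than $(\ln N)^{2/3}$ [10]. We reach the true threshold, at which $\ln S$ is of order $\ln\ln N$.

In Sec. II we define the estimators and describe the obstacles to a comparison. In Sec. III we state the equivalence theorems. In Sec. IV we state the results on segment boundaries and their arithmetic consequence. In Sec. V we apply them to DFA and DMA. The number-theoretic proofs are in the appendices.

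## II. Basics and motivation

### A. Estimators

Let $x(1),\dots,x(N)$ be any real numbers, and let $y(t)=\sum_{i\le t}x(i)$ be the profile. Fix a detrending order $q\ge0$. For real $a<b$ put
$$Q(a,b)=\min_{\deg P\le q}\ \sum_{a<t\le b}\big(y(t)-P(t)\big)^2 .$$
This quantity cannot decrease when the interval is enlarged. In the notation of [3], $Q(d,d+s)/s=\sum_{i,j}x(i+d)x(j+d)L_{\mathrm{DFA}q}(i,j,s)$. The two shift rules of [3] give
$$\widehat F^2_{\rm DFA}(s)=\frac1{Ks}\sum_{\nu=0}^{K-1}Q(\nu s,\nu s+s),\qquad 
\widehat F^2_{\rm SL}(s)=\frac1{(N-s+1)s}\sum_{d=0}^{N-s}Q(d,d+s),$$
where $K=\lfloor N/s\rfloor$ and SL stands for sliding. For odd $s$, $\widehat F^2_{\rm DMA}(s)$ is the squared residual at the midpoint of the segment $(d,d+s]$, averaged over $0\le d\le N-s$. DMA of orders $2j$ and $2j+1$ coincide, so odd orders cover all cases of centered DMA.

We also use the cost of fitting one global trend, as in Whittaker's smoother [11]:
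$$F^2_{\rm GL}=\frac1N\min_m\Big\{\sum_{t=1}^N\big(y(t)-m(t)\big)^2+S^{2q+2}\sum_{t=1}^{N-q-1}\big(\Delta^{q+1}m(t)\big)^2\Big\}.$$
Here $\Delta$ is the forward difference and the integer $S$ is the scale.

### B. Problems of the disjoint segmentation

Consider a single spike, $x(t_0+1)=1$ and $x=0$ elsewhere. Sliding segments detect it, but DFA has three problems.

**(P1)** If $s$ divides $t_0$, the profile is constant on every segment and $\widehat F^2_{\rm DFA}(s)=0$.

**(P2)** If $t_0$ is near an end of the record, the two shift rules give the spike different weights.

**(P3)** If $t_0$ is a common multiple of many lengths $s$, then (P1) occurs for all of them at once.

Because of (P1) we must average over $s$. Fix $\theta\in(0,1]$ and let $B$ be the set of integers in $(S,(1+\theta)S]$. We write $\overline F^2$ for the average of $\widehat F^2(s)$ over $s\in B$, taking only odd $s$ for DMA.

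Because of (P2) we need an end term. For $N\ge(R+3)S$ put
$$E=\frac1N\max\big\{Q(d,d+3S):\ d\in\mathbb Z,\ 0\le d\le RS\ \text{ or }\ d=N-3S\big\}.$$
This is the contribution of one segment. If the fluctuations near the ends are of typical size, it is of order $(S/N)\overline F^2_{\rm SL}$.

Problem (P3) remains, and it determines the threshold.

We write $A\ll A'$ for $A=O(A')$, and $A\asymp A'$ if this holds in both directions. Implied constants may depend on $q$ and $\theta$, except in Sec. IV and the appendices, where they are absolute.

## III. Equivalence of detrending methods

Let $P^+(s)$ be the largest prime factor of $s$. Dickman's function $\rho(u)$ is the limiting proportion of integers $s\le S$ with $P^+(s)\le S^{1/u}$ [12]. It is continuous, equals $1$ for $u\le1$ and $1-\ln u$ for $1\le u\le2$, and decreases to $0$.

**Theorem 1 (sharp law).** *There is $C=C(q,\theta)$ with the following property. For all $u>0$ and $\varepsilon>0$ there are $R,C',S_0$ such that, whenever $S\ge S_0$ and $N\ge(R+3)S$:*

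*(a) If $S\ge(\ln N)^u$, every record satisfies*
$$(1-\rho(u)-\varepsilon)\overline F^2_{\rm SL}-C'E\ \le\ \overline F^2_{\rm DFA}\ \le\ (1+C\rho(u)+\varepsilon)\overline F^2_{\rm SL}+C'E .$$

*(b) If $S\le(\ln N)^u$, some record has $E=0$, $\overline F^2_{\rm SL}>0$ and*
$$\overline F^2_{\rm DFA}\le(1-\rho(u)+\varepsilon)\overline F^2_{\rm SL}.$$

Thus the lower constant is exact. We do not claim this for the upper constant. At larger scales we also obtain a rate.

**Theorem 2 (rate).** *Let $N$ be sufficiently large, $D=(\ln\ln N)^9/\ln S\le1$, $R=\ln S$ and $N\ge(R+3)S$. Every record satisfies*
$$\big|\overline F^2_{\rm DFA}-\overline F^2_{\rm SL}\big|\ll D^{1/3}\,\overline F^2_{\rm SL}+(\ln S)^2E .$$

For any process with finite variances, the mean of $\widehat F^2_{\rm SL}$ is the fluctuation function of [3] formed with the time-averaged second moments. Taking expectations in Theorem 2 shows that band-averaged DFA estimates the same quantity, up to the stated errors, whatever the nonstationarity.

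**Theorem 3 (equivalence).** *Let $q$ be odd and $u>1$. There are $R,S_0$ such that, for $S\ge\max(S_0,(\ln N)^u)$ and $N\ge(R+3)S$, every record satisfies*
$$\overline F^2_{\rm DFA}+E\ \asymp\ \overline F^2_{\rm DMA}+E\ \asymp\ F^2_{\rm GL}+E,$$
*with constants depending only on $q,\theta,u$. If instead $S\to\infty$ with $S\le\ln N$, there are records with $E=0$ and $\overline F^2_{\rm DFA}/\overline F^2_{\rm DMA}\to0$.*

In particular, take two admissible scales $S_1<S_2$ at which $E$ does not exceed the three fluctuation functions. The three log-log slopes between these scales then differ by $O(1/\ln(S_2/S_1))$. The theorem also shows that the incompatible local fits of DFA measure, up to constants and the end term, the same thing as one global fit.

## IV. Distribution of the segment boundaries

Write $e(z)=e^{2\pi iz}$, and let $I$ be any interval in $[S,2S]$. The Kusmin–Landau and van der Corput inequalities [13] give an absolute $c>0$ with
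$$\sum_{s\in I}e(t/s)\ll S^{1-c}+S^2/t\qquad(S\le t\le S^5).\tag{1}$$
For much larger $t$ there need be no cancellation, because of (P3). The next theorem shows that lengths without a large prime factor are the only obstruction.

**Theorem 4.** *Fix $0<\gamma<\beta<1$. As $S\to\infty$, uniformly in $I$ and in $S^4\le t\le\exp(S^\gamma)$,*
$$\sum_{s\in I,\ P^+(s)>S^\beta}e(t/s)=o(S).$$

**Theorem 5.** *Let $t\ge16$, $2\le S\le t/2$, and let $\chi$ be a multiplicative function with $|\chi|\le1$. Then*
$$\sum_{s\in I}\chi(s)e(t/s)\ll\frac{S\,(\ln\ln t)^8}{\ln\min(S,t/S)} .$$

For $S\le\sqrt t$ this is optimal over all such $\chi$, apart from the power of $\ln\ln t$, since $\chi$ can be chosen freely on the primes in $(S,2S]$. Only $\chi=1$ is needed for DFA. The general case has the same proof and gives the following.

**Corollary 6.** *Let $\sigma$ be the sum of divisors and $\varphi$ Euler's totient. For $X\ge16$,*
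$$\sum_{n\le X}\sigma(n)=\frac{\pi^2}{12}X^2+O\big(X(\ln\ln X)^{10}\big),\qquad
\sum_{n\le X}\varphi(n)=\frac{3}{\pi^2}X^2+O\big(X(\ln\ln X)^{10}\big).$$

The best earlier error terms known to us are Walfisz's $X(\ln X)^{2/3}$ for $\sigma$ [10] and Liu's refinement $X(\ln X)^{2/3}(\ln\ln X)^{1/3}$ of Walfisz's bound for $\varphi$ [14]. For $\varphi$, Montgomery proved that the error is $\Omega_\pm(X\sqrt{\ln\ln X})$ and conjectured that it is $O(X\ln\ln X)$ [15]. We obtain the conjectured form with a larger exponent.

The proofs borrow several ideas. Splitting off prime factors in exponential sums follows Daboussi, Montgomery and Vaughan, and Kátai [16]. The count of relations between reciprocals is Karatsuba's [17], and the count of collisions is modelled on Gallagher's larger sieve [18]. Lemma A uses the Johnson bound for Chinese remainder codes [19]. A related dichotomy, between cancellation and a nearby common multiple, appears in Croot's work on unit fractions [20].

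## V. DFA and DMA

### A. Sliding segments

Throughout this section $S$ is large. Extend $y$ to $t\le0$ by its fitted polynomial on $(0,3S]$, and to $t>N$ by its fitted polynomial on $(N-3S,N]$. Then $Q(a,b)\le NE$ if $b\le3S$ or $a\ge N-3S$, and $Q(a,b)=0$ if $b\le0$ or $a\ge N$. Define
$$T(s)=\sum_{\nu\in\mathbb Z}Q(\nu s,\nu s+s),\qquad G(s)=\frac1s\int_{\mathbb R}Q(a,a+s)\,da .$$
For integer $s$ the integral is a sum over integer $a$. Removing the segments that cross an end gives, for $s\in B$,
$$\begin{aligned}N\widehat F^2_{\rm DFA}(s)&=(1+O(S/N))\,T(s)+O(NE),\\ N\widehat F^2_{\rm SL}(s)&=(1+O(S/N))\,G(s)+O(NE).\end{aligned}\tag{2}$$

The sequence $z=\Delta^{q+1}y$ has finite support. Each residual is a finite filter that annihilates polynomials of degree $q$, so it factors through $\Delta^{q+1}$. Parseval's identity gives, for integer $s$,
$$sG(s)=\int_{-\pi}^\pi\Phi_s\,d\Gamma,\qquad d\Gamma=\frac{|\hat z(\lambda)|^2\,d\lambda}{2\pi|1-e^{i\lambda}|^{2q+2}},\qquad \Phi_s(\lambda)=\min_{\deg P\le q}\sum_{t=1}^s|e^{i\lambda t}-P(t)|^2 .$$

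Put $w(\lambda)=\min(1,S|\lambda|)^{q+1}$ and $\mathcal N=\int w^2d\Gamma$. For integers $S/3\le s\le s'\le5S$ we claim that
$$\Phi_s\asymp Sw^2,\qquad 0\le\Phi_{s'}-\Phi_s\ll(s'-s)w^2.\tag{3}$$

For the upper bounds, either the Taylor polynomial or zero is a polynomial $P_0$ with $|e^{i\lambda t}-P_0(t)|\ll w$ on $[1,5S]$. If $P$ is the fit on $[1,s]$, then $P-P_0$ has mean square $O(w^2)$ there. Equivalence of norms on polynomials of degree $q$ gives $|P-P_0|\ll w$ on $[1,5S]$. Hence the residual is $O(w)$ on all of $[1,5S]$.

For the lower bound, apply the $(q+1)$-th difference with step $k=\min(\lfloor s/(q+2)\rfloor,\lfloor\pi/|\lambda|\rfloor)$ to the residual. This gives
$$4^{q+1}\Phi_s\ge\big(s-(q+1)k\big)\,|1-e^{i\lambda k}|^{2q+2}\gg Sw^2 .$$

Since $sG(s)$ is nondecreasing, (3) implies for real $s,s'\in[S/2,4S]$ that
$$G(s)\asymp\mathcal N,\qquad G(s')=\Big(1+O\Big(\frac{|s-s'|+1}{S}\Big)\Big)G(s).\tag{4}$$
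The segment $(\nu s,\nu s+s]$ lies in $(a,a+2s]$ for all $a\in[\nu s-s,\nu s]$. Therefore
$$T(s)\le2G(2s)\ll\mathcal N\qquad(s\in B).\tag{5}$$

### B. Disjoint segments

Let $\delta=\theta/n\le1/4$ with $n$ an integer, and assume $\delta^2S\ge1$. Put $h=\delta S$, $t_i=ih$ for $i\in\mathbb Z$, and $s_j=S+jh$ for $0\le j<n$.

A segment $(d,d+s]$ belongs to the *cell* $(i,j)$ if $d\in(t_i-h,t_i]$ and $s\in(s_j,s_j+h]$. Its value of $Q$ then lies between
$$Q^-_{ij}=Q(t_i,\,t_i+s_j-h)\quad\text{and}\quad Q^+_{ij}=Q(t_i-h,\,t_i+s_j+h).$$
For $\mathcal S\subset B$, let $n_{ij}(\mathcal S)\,h^2/s_j$ be the number of segments $(\nu s,\nu s+s]$ with $s\in\mathcal S$ in this cell. Then
$$\sum_{i,j}n_{ij}(\mathcal S)\frac{h^2}{s_j}Q^-_{ij}\le\sum_{s\in\mathcal S}T(s)\le\sum_{i,j}n_{ij}(\mathcal S)\frac{h^2}{s_j}Q^+_{ij}.\tag{6}$$
Monotonicity of $Q$ also gives
$$(s_j-2h)G(s_j-2h)\le h\sum_iQ^-_{ij}\le h\sum_iQ^+_{ij}\le(s_j+3h)G(s_j+3h).$$
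By (4), it follows that
$$\sum_{i,j}\frac{h^2}{s_j}Q^\pm_{ij}=(1+O(\delta))\sum_{s\in B}G(s).\tag{7}$$

Cells with $t_i\le-3S$ or $t_i>N+h$ contribute nothing. Cells with $t_i\le RS$ have $Q^+_{ij}\le NE$, so they contribute $O(R\delta^{-1}SNE)$ to (6) and (7). This becomes the end term.

For the other cells, note that $s$ has a multiple in $(t_i-h,t_i]$ exactly when $\{t_i/s\}<h/s$, and that $h/s=h/s_j+O(\delta^2)$. Put $\mathcal S_j=\mathcal S\cap(s_j,s_j+h]$. The Erdős–Turán inequality [21] gives, for every integer $H\ge1$,
$$n_{ij}(\mathcal S)=\frac{|\mathcal S_j|}{h}+O\Bigg(\delta+\frac1{\delta H}+\frac1{\delta^2S}\sum_{m\le H}\frac1m\Big|\sum_{s\in\mathcal S_j}e(mt_i/s)\Big|\Bigg).\tag{8}$$

### C. Proof of Theorem 1

We choose $\delta$ small in terms of $\varepsilon$, then $H$ and $R$ large, and finally $S_0$ large. In particular $S/N\le\delta$.

For $u>1$, choose $1/u<\gamma<\beta<1$ with $\rho(1/\beta)\le\rho(u)+\delta$. Let $\mathcal R=\{s\in B:P^+(s)>S^\beta\}$. By Dickman's theorem, $|\mathcal R_j|/h=1-\rho(u)+O(\delta)$. Inserting (1) and Theorem 4 in (8) gives, respectively,
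$$n_{ij}(B)=1+O(\delta)\qquad(RS<t_i\le S^4),\tag{9}$$
$$n_{ij}(\mathcal R)=1-\rho(u)+O(\delta)\qquad\big(S^4\le t_i\le2\exp(S^{1/u})\big).\tag{10}$$

*Part (a).* For $u\le1$ the lower bound is trivial, and the upper bound follows from (2), (4) and (5).

Let $u>1$. Since $N\le\exp(S^{1/u})$, equations (9) and (10) cover all remaining cells. In both ranges,
$$n_{ij}(B)\ge1-\rho(u)-O(\delta),\qquad n_{ij}(\mathcal R)\le1+O(\delta).$$
The first inequality, with (6), (7) and (2), gives the lower bound. The second bounds $\sum_{s\in\mathcal R}T(s)$ by $(1+O(\delta))\sum_{s\in B}G(s)$ plus the end term. By (4) and (5), the lengths outside $\mathcal R$ add $O(\rho(u)+\delta)\sum_{s\in B}G(s)$. This gives the upper bound.

*Part (b).* Choose $0<\beta'<\min(1,1/u)$ with $\rho(1/\beta')\ge\rho(u)-\delta$. Every $s\in B$ with $P^+(s)\le S^{\beta'}$ divides
$$\Pi=\prod_{p\le S^{\beta'}}p^{\lfloor\log_p2S\rfloor},\qquad\text{and}\qquad\ln\Pi\le S^{\beta'}\ln2S=o(S^{1/u}).$$
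So $\Pi$ has a multiple $t_0$ between $\frac13\exp(S^{1/u})$ and $\frac23\exp(S^{1/u})\le\frac23N$. Take the spike of Sec. II B at this $t_0$. It has $E=0$ and $\overline F^2_{\rm SL}>0$, and $T(s)=0$ whenever $P^+(s)\le S^{\beta'}$.

If $u\le1$, the other lengths form a fraction $O(\delta)$ of $B$, and (5) finishes the proof. If $u>1$, the same applies to the lengths with $S^{\beta'}<P^+(s)\le S^\beta$. For $\mathcal R$, only cells with $|t_i-t_0|\le3S$ contribute. By (10), (6) and (7), their total is at most $(1-\rho(u)+O(\delta))\sum_{s\in B}G(s)$. ∎

### D. Proof of Theorem 2

Take $n=\lceil4D^{-1/3}\rceil$, so that $\delta\asymp D^{1/3}$, and take $H=\lceil\ln S\rceil$. In (8), with $\mathcal S=B$, use (1) for $RS<t_i<S^2$ and Theorem 5 for $S^2\le t_i\le2N$. In both cases the sum over $m$ is $O(SD)$. Hence $n_{ij}(B)=1+O(\delta)$. Since $S/N\ll\delta$ and $R/\delta\ll(\ln S)^2$, the claim follows from (6), (7) and (2). ∎

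### E. Proof of Theorem 3

Theorem 1(a), with $\varepsilon<1-\rho(u)$, together with (2) and (4) gives
$$\overline F^2_{\rm DFA}+E\asymp\overline F^2_{\rm SL}+E\asymp\mathcal N/N+E .$$
We compare the other two quantities with $\mathcal N/N+E$. These comparisons need no condition relating $S$ to $\ln N$.

*DMA.* The midpoint residual is a filter with transfer function $1-H_s(\lambda)$, where
$$H_s(\lambda)=\frac1s\sum_{|t|<s/2}k_s(t/s)e^{i\lambda t}.$$
The $k_s$ are polynomials of degree at most $q$ which converge as $s\to\infty$. The filter has bounded $\ell^1$ norm, so the segments crossing an end contribute $O(NE)$ in total. Thus
$$(N-s+1)\widehat F^2_{\rm DMA}(s)=\int|1-H_s|^2d\Gamma+O(NE).$$
It suffices to show that the average of $|1-H_s|^2$ over odd $s\in B$ is $\asymp w^2$. The upper bound was obtained in the proof of (3).

Summation by parts gives $H_s(\lambda)\ll1/(s|\lambda|)$. This proves the lower bound for $S|\lambda|\ge\omega_0$, with $\omega_0$ a large constant.

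For the remaining frequencies, the entire functions $(1-H_s(\omega/s))/\omega^{q+1}$ converge locally uniformly to an entire function $g(\omega)$. The number $g(0)$ is a nonzero multiple of the central value of the Legendre polynomial of degree $q+1$. It is nonzero because $q+1$ is even. Uniformly for $|\omega|\le\omega_0$, the average of $|1-H_s(\omega/S)|^2/\omega^{2q+2}$ tends to
$$\frac1\theta\int_1^{1+\theta}v^{2q+2}|g(v\omega)|^2dv .$$
This limit is continuous in $\omega$ and positive, because the zeros of $g$ are isolated and $g(0)\ne0$. The lower bound follows.

*Global trend.* Choose $m$ so that $y-m$ has Fourier transform $\hat z(\lambda)(e^{i\lambda}-1)^{-q-1}\mathbf 1_{|\lambda|>1/S}$. Then $\Delta^{q+1}m$ has transform $\hat z\,\mathbf 1_{|\lambda|\le1/S}$, and so $NF^2_{\rm GL}\le\mathcal N$.

Conversely, for any $m$, Newton's interpolation formula and the Cauchy–Schwarz inequality give
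$$Q(d,d+s)\ll\sum(y-m)^2+S^{2q+2}\sum(\Delta^{q+1}m)^2,$$
where both sums involve only points of the segment. Summing over $d$ gives $\overline F^2_{\rm SL}\ll F^2_{\rm GL}$.

The last assertion of the theorem follows from Theorem 1(b) with $u=1$ and the comparison of DMA with SL. ∎

## VI. Summary

We compared detrending methods record by record, after averaging over a band of segment lengths and up to an end term. At the scale $(\ln N)^u$, the disjoint segmentation can hide a fraction $\rho(u)$ of the squared fluctuation and asymptotically no more. For $u>1$ and odd order, DFA, DMA and a global smooth fit therefore measure the same quantity up to constants. The results are asymptotic, and we have not tried to make the constants numerically useful. The exact upper constant in Theorem 1 and the best exponent in Corollary 6 remain open.

## Appendix A: Proof of Theorem 4

We write $\mathbb E$ for the average over a finite set and $\bar a$ for the inverse of $a$ modulo $p$.

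**Lemma A.** *Let $0<\eta<1$ and $G\ge2$, and let $\tau>G^2$ be an integer. Let $\mathcal P,\mathcal A$ be disjoint nonempty finite sets of primes, and put $L=\prod_{a\in\mathcal A}a$. Assume that $|\mathcal P|\ge150\eta^{-4}\log_2(2G^3)$ and*
$$\big|\mathbb E_{a\in\mathcal A}\,e(Y\bar a/p)\big|\le\eta^2/4\qquad(p\in\mathcal P,\ p\nmid Y).\tag{A1}$$
*Then the number of primes $g\le G$ with*
$$\Big|\mathbb E_{p\in\mathcal P,\,a\in\mathcal A}\ e\Big(\frac{\lfloor\tau/g\rfloor}{pa}\Big)\Big|\ge\eta\tag{A2}$$
*is $O(\eta^{-2}(L+\ln\tau))$.*

*Proof.* Put $\kappa=\log_2(2G^3)$. Call a reduced fraction $c/b$, with $1\le b\le G$ and $|c|\le G^2$, *heavy* if at least $\eta^2|\mathcal P|/8$ primes of $\mathcal P$ divide $b\tau-c$.

A prime shared by two different heavy fractions divides $bc'-b'c\ne0$, so they share at most $\kappa$ primes. If there were $J=\lceil16\eta^{-2}\rceil$ heavy fractions, they would involve at least $J\eta^2|\mathcal P|/8-J^2\kappa/2>|\mathcal P|$ primes. Hence there are fewer than $J$. Each has $0<b\tau-c\le2\tau^2$. We discard the $O(\eta^{-2}\ln\tau)$ primes $g$ that divide one of these numbers.

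Let $g<g'$ be two remaining primes, and divide with remainder: $\tau=gn_g+j=g'n_{g'}+j'$. Then
$$gg'(n_g-n_{g'})=(g'-g)\tau-(g'j-gj')=d\,(b\tau-c),$$
where $d$ divides $g'-g$ and $c/b$ is a reduced fraction in the above range. As $d$ is coprime to $g$, the prime $g$ divides $b\tau-c$. So $c/b$ is not heavy. At most $\kappa$ primes divide $d$, and therefore at most $\eta^2|\mathcal P|/4$ primes of $\mathcal P$ divide $Y=n_g-n_{g'}$.

Consider the unit vectors $v_g(p,a)=e(n_g/(pa))$ in $L^2(\mathcal P\times\mathcal A)$ with the uniform probability measure. If $n_g\equiv n_{g'}\pmod L$, every $a$ divides $Y$, so $e(Y/(pa))=e(Y\bar a/p)$. By (A1) and the preceding paragraph, $|\langle v_g,v_{g'}\rangle|\le\eta^2/2$.

Suppose $r$ remaining primes satisfy (A2) and have the same value of $n_g$ modulo $L$. With suitable unimodular $\xi_g$,
$$r^2\eta^2\le\Big\|\sum_g\xi_gv_g\Big\|^2\le r+r^2\eta^2/2 .$$
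Thus $r\le2\eta^{-2}$. Summing over the $L$ residues proves the lemma. ∎

*Proof of Theorem 4.* Fix a small $\eta>0$ and a large $A$. Let $f(s)=e(t/s)$ if $s\in I$ and $P^+(s)>S^\beta$, and $f(s)=0$ otherwise. We use primes in the two ranges
$$(\ln S)^2<p\le(\ln S)^A,\qquad \exp\big((\ln S)^{1/8}\big)<a\le\exp\big((\ln S)^{1/4}\big).$$
Lower the upper ends slightly, so that each range is a union of intervals $(z,(1+\eta)z]$. The sums of reciprocals of these primes are $\Lambda_1=\ln(A/2)+o(1)$ and $\Lambda_2\to\infty$.

Let $\omega_1(s),\omega_2(s)$ count the prime divisors of $s$ in the two ranges. The Turán–Kubilius inequality [12] gives $\sum_{s\le2S}(\omega_i(s)/\Lambda_i-1)^2\ll S/\Lambda_i$. By Cauchy–Schwarz,
$$\sum_sf(s)=\frac1{\Lambda_1\Lambda_2}\sum_{p,a}\sum_vf(pav)+O\big(S\Lambda_1^{-1/2}+S\Lambda_2^{-1/2}\big).\tag{A3}$$

Restrict $p$ to the primes $\mathcal P$ of one interval $(z,(1+\eta)z]$, and $a$ to the primes $\mathcal Q$ of one interval $(z',(1+\eta)z']$. Then $v\le V=2S/(zz')$.

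By the Siegel–Walfisz theorem [12], $\mathcal Q$ is asymptotically equidistributed among the reduced classes modulo each $p\in\mathcal P$, uniformly in $p$. So $\mathbb E_{a\in\mathcal Q}\,e(Y\bar a/p)=o(1)$ for $p\nmid Y$.

Let $\mathcal A$ be a uniformly random subset of $\mathcal Q$ of size $k=\lceil(\ln S)^{1/4}\rceil$. By Hoeffding's inequality [22], (A1) fails for a given pair $(p,Y\bmod p)$ with probability $O(e^{-c\eta^4k})$. There are at most $(\ln S)^{2A}$ pairs, so (A1) holds with probability $1-o(1)$. Moreover $L=S^{o(1)}$, and $|\mathcal P|/\ln S\to\infty$ by the prime number theorem.

A contributing $v$ has the form $v=wg$ with a prime $g>S^\beta$ and $w\le VS^{-\beta}$. For each $w$, apply Lemma A with $G=2S$ and $\tau=\lfloor t/w\rfloor$, noting that $\lfloor\tau/g\rfloor=\lfloor t/v\rfloor$. When (A1) holds, only $O(\eta^{-2}VS^{\gamma-\beta})=o(V)$ values of $v$ satisfy (A2). Replacing $\lfloor t/v\rfloor$ by $t/v$ changes each exponential by $o(1)$. Averaging over $\mathcal A$ gives
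$$\sum_{v\le V,\ P^+(v)>S^\beta}\Big|\mathbb E_{p\in\mathcal P,\,a\in\mathcal Q}\ e\Big(\frac t{pav}\Big)\Big|\le(\eta+o(1))V .$$

For all but $O(\eta V)$ values of $v$, the condition $pav\in I$ does not depend on $(p,a)\in\mathcal P\times\mathcal Q$. So this pair of intervals contributes
$$\ll\eta V|\mathcal P||\mathcal Q|\ll\eta S\sum_{p\in\mathcal P,\,a\in\mathcal Q}\frac1{pa}$$
to the triple sum in (A3). Hence $\sum_sf(s)\ll S(\eta+\Lambda_1^{-1/2})$ for large $S$. Since $\eta$ and $A$ were arbitrary, the theorem follows. ∎

## Appendix B: Proof of Theorem 5

Put $\ell=\ln\ln t$ and $W=\min(S,t/S)$. We may assume that $t$ is large and $\ln W>\ell^8$, since otherwise the bound is trivial. Errors $O(S/\ln t)$ are acceptable. Set
$$r=\lceil7\ell\rceil,\qquad k=\lceil 3r^2\ell^2\rceil,\qquad M=\lceil\ell\rceil,\qquad\eta=(\ln t)^{-2},\qquad Z=(\ln t)^3 .$$

We group the integers into classes by exchanging small prime factors. The sum over a class is small unless a certain integer falls in a sparse set of residues, and we show that this happens rarely.

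### 1. Classes

Divide $(Z,\infty)$ into intervals $(z,(1+\eta)z]$. In each interval, group the primes into *blocks* of exactly $k$, leaving fewer than $k$ over. The reciprocals of all leftover primes sum to at most $2k/(\eta Z)=O(1)$.

Write a composite $s$ as $s=p'pw$ with primes $p'\ge p\ge P^+(w)$, and put
$$z_p=\min(p,W)^{1/(kM)}<p .$$
A block is *active* for $s$ if all its primes are at most $z_p$ and it contains exactly one prime factor of $s$, counted with multiplicity. Let $\alpha(s)$ be the number of active blocks, and select the first $m=m(s)=\min(\alpha(s),M)$ of them. For prime $s$ put $m=\alpha=0$.

The *class* of $s$ consists of the $k^m$ integers obtained by replacing its prime in each selected block by any prime of that block. Such replacements change neither $p',p$ nor the active blocks. So the classes partition the integers greater than $1$.

For $m\ge1$ a class has the form $v\mathcal A$. Here $\mathcal A$ is the set of products of one prime from each selected block, and $v$ is coprime to the product $L$ of all primes in these blocks. We have $L\le z_p^{kM}=\min(p,W)$, and $p'p$ divides $v$. Thus
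$$L\le W,\qquad v=pg\quad\text{with }p\text{ prime and }p,g\ge L.\tag{B1}$$

Members of a class differ by a factor at most $(1+\eta)^M$. So the classes only partly contained in $I$ contribute $O(SM\eta+1)=O(S/\ln t)$. For a class with $m\ge1$,
$$\Big|\sum_{s\in v\mathcal A}\chi(s)e(t/s)\Big|\le k^m\Big(\big|D_{\mathcal A}(\lfloor t/v\rfloor)\big|+\frac{2\pi}Z\Big),\qquad D_{\mathcal A}(n)=\mathbb E_{a\in\mathcal A}\,\chi(a)e(n/a).\tag{B2}$$
The function $D_{\mathcal A}$ has period $L$.

### 2. Few residues are bad

Let $\mathcal B$ be the set of $n\bmod L$ with $|D_{\mathcal A}(n)|>\ell^{-m}$. The mean of $|D_{\mathcal A}|^{2r}$ over a period is at most $k^{-2rm}$ times the number of solutions of
$$\frac1{a_1}+\dots+\frac1{a_r}-\frac1{a_{r+1}}-\dots-\frac1{a_{2r}}\in\mathbb Z,\qquad a_i\in\mathcal A .$$
In a solution, no prime divides exactly one of the $a_i$. So each block supplies at most $r$ different primes, which allows at most $k^rr^{2r}$ choices per block. The mean is therefore at most $(r^2/k)^{rm}$. Markov's inequality gives
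$$|\mathcal B|/L\le(r^2\ell^2/k)^{rm}\le e^{-r}\le(\ln t)^{-7}.\tag{B3}$$

### 3. Few classes are bad

Call a class $v\mathcal A\subset I$ with $m\ge1$ *bad* if $\lfloor t/v\rfloor\bmod L\in\mathcal B$. Fix $\mathcal A$ and put $V=2S/\max\mathcal A$. By (B1), it suffices to count pairs consisting of a prime $p\in[P,2P)$ and an integer $g\in[G,2G)$, where $P,G\ge L/2$ are powers of two and $PG\le V$.

Let $\nu_p(b)$ be the number of $g\in[G,2G)$ with $\lfloor t/(pg)\rfloor\equiv b\pmod L$. We claim that
$$\sum_p\sum_{b\bmod L}\nu_p(b)^2\ll\frac{PG^2\ln t}{L}.\tag{B4}$$
The left side counts triples $(p,g,g')$ with $\lfloor t/(pg)\rfloor-\lfloor t/(pg')\rfloor=Lj$ for some integer $j$. With $Y=t/g-t/g'$, this equation implies
$$|pj-Y/L|<2P/L .$$

First let $j\ne0$, and fix $g,g'$. The integer $pj$ lies in a fixed interval containing $O(P/L)$ integers, all of size $O(t)$. Each nonzero one has $O(\ln t)$ prime divisors. This gives $O(G^2P\ln t/L)$ triples.

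Next let $j=0$. Then $|Y|<2P$, so
$$|g-g'|<8PG^2/t\le16GS/t\le16G/L .$$
This gives $O(PG^2/L)$ triples and proves (B4).

By Cauchy–Schwarz, (B3) and (B4),
$$\sum_p\sum_{b\in\mathcal B}\nu_p(b)\ll\big(P|\mathcal B|\big)^{1/2}\Big(\frac{PG^2\ln t}L\Big)^{1/2}\le\frac{PG}{(\ln t)^3}.$$
The sum of $PG$ over all admissible $(P,G)$ is $O(V\ln t)$. So the bad classes with this $\mathcal A$ contain
$$\ll\frac{k^mV}{(\ln t)^2}\ll\frac S{(\ln t)^2}\sum_{a\in\mathcal A}\frac1a$$
integers. Different sets $\mathcal A$ are disjoint subsets of $[1,2S]$. Hence all bad classes together contain $O(S/\ln t)$ integers.

### 4. The remaining classes

By (B2), and since $\ell^{-M}\le1/\ln t$, it remains to prove
$$\sum_{1<s\le2S}\ell^{-\alpha(s)}\ll S\ell^8/\ln W.\tag{B5}$$
Primes contribute $O(S/\ln S)$. The number of $s\le X$ with $P^+(s)\le X^{1/u}$ is $O(Xe^{-u/2})$ when $u\ge1$ and $X^{1/u}\ge2$ [12, Ch. III.5]. So the integers with $P^+(s)\le(2S)^{1/(2\ell)}$ contribute $O(S/\ln t)$.

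For the other $s=p'pw$, the number $\alpha(s)$ depends only on $p$ and $w$. Chebyshev's bound leaves $O(S\ell/(pw\ln S))$ choices of $p'$. These integers therefore contribute
$$\ll\frac{S\ell}{\ln S}\sum_{p\le2S}\frac1p\sum_{P^+(w)\le p}\frac{\ell^{-\alpha}}w.\tag{B6}$$

The inner sum factors over the blocks contained in $(Z,z_p]$ and the other primes up to $p$. A block whose reciprocals sum to $\xi\le k/Z$ has the factor
$$1+\xi/\ell+O(\xi^2)\le e^{2\xi/\ell}.$$
The numbers $\xi$ sum to $O(\ell)$, so the product over blocks is $O(1)$.

Every other prime is at most $Z$, or left over, or larger than $z_p/2$. By Mertens' theorem, the product of their Euler factors is
$$\ll\ln Z\cdot\frac{\ln p}{\ln z_p}\ll\ell\,kM\,\frac{\ln S}{\ln W}\ll\ell^6\frac{\ln S}{\ln W}.$$
Finally $\sum_{p\le2S}1/p\ll\ell$. So (B6) is $O(S\ell^8/\ln W)$, which proves (B5) and the theorem. ∎

## Appendix C: Proof of Corollary 6

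Let $\psi(z)=\{z\}-\frac12$, and let $\chi$ be as in Theorem 5. Since $\lfloor z\rfloor(\lfloor z\rfloor+1)=(z-\psi(z))^2-\frac14$,
$$\sum_{n\le X}\ \sum_{s\mid n}\chi(s)\frac ns=\frac{X^2}2\sum_{s=1}^\infty\frac{\chi(s)}{s^2}-X\sum_{s\le X}\frac{\chi(s)}s\,\psi\Big(\frac Xs\Big)+O(X).\tag{C1}$$
The inner sum on the left is $\sigma(n)$ for $\chi=1$, and $\varphi(n)$ when $\chi$ is the Möbius function.

By Vaaler's theorem [21], for each integer $H\ge1$ there are coefficients $c_j\ll1/|j|$ and $d_j\ll1/H$ with
$$\Big|\psi(z)-\sum_{1\le|j|\le H}c_je(jz)\Big|\le\sum_{|j|\le H}d_je(jz)\qquad(z\in\mathbb R).$$
Take $H=\lceil\ln X\rceil$, and apply Theorem 5 with $t=|j|X$ to $\chi$, $\bar\chi$ and $1$. For $2\le S\le X/2$ and every interval $I\subset[S,2S]$, this gives
$$\sum_{s\in I}\chi(s)\psi(X/s)\ll\frac{S(\ln\ln X)^9}{\ln\min(S,X/S)} .$$
The sum of $1/\ln\min(S,X/S)$ over powers of two in this range is $O(\ln\ln X)$. The terms with $s\le2$ or $s>X/2$ contribute $O(1)$ to the last sum in (C1). By partial summation, that sum is $O((\ln\ln X)^{10})$. ∎

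## References

[1] C.-K. Peng, S. V. Buldyrev, S. Havlin, M. Simons, H. E. Stanley and A. L. Goldberger, Phys. Rev. E **49**, 1685 (1994).

[2] E. Alessio, A. Carbone, G. Castelli and V. Frappietro, Eur. Phys. J. B **27**, 197 (2002).

[3] M. Höll, K. Kiyono and H. Kantz, arXiv:1811.12187 (2018).

[4] M. S. Taqqu, V. Teverovsky and W. Willinger, Fractals **3**, 785 (1995).

[5] J.-M. Bardet and I. Kammoun, IEEE Trans. Inform. Theory **54**, 2041 (2008).

[6] O. Løvsletten, Phys. Rev. E **96**, 012141 (2017).

[7] K. Kiyono, Phys. Rev. E **92**, 042925 (2015); K. Kiyono and Y. Tsujimoto, Phys. Rev. E **94**, 012111 (2016).

[8] Z. Chen, P. Ch. Ivanov, K. Hu and H. E. Stanley, Phys. Rev. E **65**, 041107 (2002); A. Bashan, R. Bartsch, J. W. Kantelhardt and S. Havlin, Physica A **387**, 5080 (2008).

[9] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[10] A. Walfisz, *Weylsche Exponentialsummen in der neueren Zahlentheorie*, Deutscher Verlag der Wissenschaften, 1963.

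[11] E. T. Whittaker, Proc. Edinburgh Math. Soc. **41**, 63 (1923).

[12] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed., American Mathematical Society, 2015.

[13] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991, Ch. 2.

[14] H.-Q. Liu, Proc. Roy. Soc. Edinburgh A **146**, 769 (2016).

[15] H. L. Montgomery, Proc. Indian Acad. Sci. (Math. Sci.) **97**, 239 (1987).

[16] H. Daboussi, Astérisque **24–25**, 321 (1975); H. L. Montgomery and R. C. Vaughan, Invent. Math. **43**, 69 (1977); I. Kátai, Acta Math. Hungar. **47**, 223 (1986).

[17] A. A. Karatsuba, Izv. Math. **59**, 971 (1995).

[18] P. X. Gallagher, Acta Arith. **18**, 77 (1971).

[19] O. Goldreich, D. Ron and M. Sudan, IEEE Trans. Inform. Theory **46**, 1330 (2000).

[20] E. S. Croot, Ann. of Math. **157**, 545 (2003).

[21] J. D. Vaaler, Bull. Amer. Math. Soc. **12**, 183 (1985).

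[22] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).
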